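# Warped kernel estimators with variable bandwidth: the optimal price of local selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a bounded function $s$ from $n$ independent copies of $(X,Y)$, by kernel smoothing after a known warping of $X$. The setting covers additive and multiplicative regression, current status data, and hazard rates when the follow-up time has finite mean. Chagny (2012) showed that a selected bandwidth does as well, up to constants, as the best constant bandwidth of a grid. We select a bandwidth *function* and compare it with all measurable bandwidth functions $h$. The bias at $u$ is measured by the largest bias of the dyadic bandwidths not exceeding $h(u)$.

Suppose that the kernel is compactly supported and that a bound on the conditional second moment is known. Then, for every $a\ge2$, the risk is at most a constant times the sum of three terms: $a$ times the squared bias, $(1+\mathrm{Ent}(h))/\ln a$ times the variance bound, and $\ln n/n$. Here $\mathrm{Ent}(h)$ is the relative entropy of the normalized function $1/h$. For Gaussian regression and bounded kernels, we prove that no estimator improves the order of this trade-off. In that model, up to a remainder $\ln n/n$, the price of mimicking the ideal local bandwidth in integrated risk is exactly of order $\ln n/\ln\ln n$. The main tool is an inverse theorem of Remez type for variable bandwidth smoothing.

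**Keywords:** Adaptive estimator. Censored data. Oracle inequality. Regression. Variable bandwidth. Warped kernel.

**AMS Subject Classification:** 62G05; 62G08; 62N02.

## 1. Introduction

### 1.1. Motivation

Warped kernel estimators go back to Yang (1981) and Stute (1984). They estimate $g=s\circ\phi^{-1}$ from the transformed design $\phi(X_i)$, and involve no ratio. For known $\phi$ and bounded $s$, Chagny (2012, Theorem 1) chose the bandwidth by the method of Goldenshluger and Lepski (2011) and obtained

$$
\mathbb E\|\hat s-s\|_{\phi'}^2\le\min_{h\in H_n}\Big\{c_1\|K_h\star g-g\|^2+c_2\frac{\sigma^2\|K\|_2^2}{nh}\Big\}+\frac{c_3}{n},\tag{1}
$$

where $H_n$ is a grid and $\sigma^2$ is the second moment of the response. Later work treats estimated warpings and multivariate designs (Chagny, 2015; Chagny, Laloë and Servien, 2019). The selection rule of Lacour, Massart and Rivoirard (2017) has been carried over to regression by Halconruy and Marie (2020), and to warped kernels by Marie and Rosier (2024). In these integrated bounds the bandwidth does not depend on the location.

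A constant bandwidth is a weak competitor. One jump of $g$ can make the right-hand side of (1) of order $n^{-1/2}$, however smooth $g$ is elsewhere, and the ends of the interval act as jumps. We ask what remains of (1) when the minimum runs over all measurable functions $u\mapsto h(u)$.

Some care is needed in defining the bias, since Devroye and Lugosi (2000) showed that unrestricted variable bandwidths cannot be tuned in $L^1$ density estimation. The usual convention, which we follow, is to take the supremum of the bias over smaller bandwidths.

Pointwise selection rules then give oracle inequalities in which the variance is multiplied by $\ln n$. See Lepski, Mammen and Spokoiny (1997), Goldenshluger and Nemirovski (1997), and Goldenshluger and Lepski (2014). Recent pointwise results with this factor include Nguyen, Pham Ngoc and Rivoirard (2022), for warped kernels, and Bertin, Fermin and Padrino (2026). The same factor appears for wavelet oracles in Donoho and Johnstone (1994).

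Two earlier devices reduce the logarithm in integrated risk, and they are the closest to this work. Lepski, Mammen and Spokoiny (1997) and Kerkyacharian, Lepski and Picard (2001) pay only the logarithm of the ratio between a reference bandwidth and the local one. In Gaussian white noise, Lepski (2015) removes the logarithm for a restricted class of bandwidth functions, at the cost of integrating a higher power of $1/h$. To our knowledge, the optimal price for the whole class has not been determined.

### 1.2. The four examples

We use the examples of Chagny (2012). In each of them, $\phi$ is a known increasing map from the range $A$ of $X$ onto the unit interval. We put $U=\phi(X)$, and $W$ is a transformed response. The last column gives a constant used in Section 2.2.

| | Observation | Target $s$ | $\phi$ | $W$ | $B$ |
|---|---|---|---|---|---|
| E1 | $Y=s(X)+\varepsilon$ | regression function | $F_X$ | $Y$ | $\lVert s\rVert_\infty^2+\mathbb E\varepsilon^2$ |
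| E2 | $Y=\sqrt{s(X)}\,\varepsilon$ | conditional variance | $F_X$ | $Y^2$ | $\lVert s\rVert_\infty^2\,\mathbb E\varepsilon^4$ |
| E3 | $Y=\mathbf 1_{Z\le X}$ | $F_Z$ | $F_X$ | $Y$ | $1$ |
| E4 | $X=Z\wedge Z'$, $Y=\mathbf 1_{Z\le Z'}$ | $f_Z/(1-F_Z)$ | $\tau^{-1}\int_0^x(1-F_X)$ | $Y/\tau$ | $\max(\lVert s\rVert_\infty/\tau,\lVert s\rVert_\infty^2)$ |

In E1–E3, $X$ has a positive density on the interval $A$ and is independent of $\varepsilon$ or $Z$. The noise is centered, with $\mathbb E\varepsilon^2=1$ in E2. In E4, the lifetime $Z$ and the censoring time $Z'$ are independent, $F_X<1$ on $A=\mathbb R_+$, and we assume that $\tau=\mathbb EX<\infty$. Dividing by $\tau$ only rescales the loss and the bandwidths.

### 1.3. The method

We select among bandwidth functions that are constant on the cells of a dyadic partition. Such partitions are classical in adaptive estimation (Donoho, 1997; Birgé and Massart, 2000; Akakpo and Lacour, 2011). The selection uses robust pairwise comparisons, following Birgé (2006) and Lerasle and Oliveira (2011).

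The new step is the comparison of these partitions with an arbitrary measurable $h$. Proposition 4 shows that, on any interval of dyadic length, the distance from $g$ to the polynomials is bounded by the bias of $h$ nearby, times a factor exponential in $\int du/h(u)$. We then build a partition by the stopping rule of Birman and Solomjak (1967), and count its cells as in the $L\log L$ bound for the maximal function (see Stein, 1969). A family of narrow steps gives the matching lower bound.

### 1.4. Organization of the paper

Section 2 defines the estimator. Section 3 contains the upper and lower bounds, and Section 4 works out three cases. The proofs are in Section 5.

## 2. The method of estimation

### 2.1. Notations

The function $g=s\circ\phi^{-1}$ is extended by zero outside $(0,1)$. We write $\|\cdot\|_I$ for the norm of $L^2(I)$, and $\|\cdot\|$ for that of $L^2(0,1)$. If $\tilde s=\tilde g\circ\phi$, the loss is

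$$\|\tilde s-s\|_{\phi'}^2=\int_A(\tilde s-s)^2\phi'=\|\tilde g-g\|^2 .$$

For an interval $I$, $\lambda I$ is the closed interval with the same centre and length $\lambda|I|$. We set $\mathbb D=\{2^{-i}:i\ge0\}$.

The kernel $K$ belongs to $L^1(\mathbb R)\cap L^2(\mathbb R)$ and has integral one, and $K_t=t^{-1}K(\cdot/t)$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $K$ and may change from line to line.

A *bandwidth function* is a measurable map $h:(0,1)\to(0,1]$ such that $1/h$ is integrable. We attach three quantities to it:

$$
b_h(u)=\sup_{t\in\mathbb D,\ t\le h(u)}|K_t\star g(u)-g(u)|,\qquad D(h)=\int_0^1\frac{du}{h(u)},\qquad \mathrm{Ent}(h)=\int_0^1p_h\ln p_h ,
$$

where $p_h=1/(D(h)h)$ is a probability density. The entropy is nonnegative, and it vanishes when $h$ is constant.

### 2.2. Collection of estimators

With $B$ as in the table, every $f\in L^2(0,1)$ satisfies

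$$
\mathbb E[Wf(U)]=\int_0^1gf,\qquad \mathbb E[W^2f^2(U)]\le B\|f\|^2,\qquad\text{and}\qquad g^2\le B.\tag{2}
$$

This is checked in Section 5.1, and it is all that the upper bounds use about the model. We put $\sigma^2=\mathbb EW^2$.

Let $m=\lfloor n/2\rfloor$. From the first $n-m$ observations, define

$$
\hat g_h(u)=\frac1{n-m}\sum_{i\le n-m}W_iK_{h(u)}(u-U_i),\qquad u\in(0,1).
$$

Its expectation is $g_h(u)=K_{h(u)}\star g(u)$. Its integrated variance is at most $2v(h)/n$, where

$$
v(h)=\int_0^1\mathbb E\big[W^2K_{h(u)}^2(u-U)\big]du\le B\|K\|_2^2D(h).
$$

For constant $h$ we also have $v(h)\le\sigma^2\|K\|_2^2/h$.

Let $j_n=\lceil\log_2n\rceil$. The collection $\mathcal H$ has two kinds of elements, each with an integer weight $x_h$.

- For each partition $\mathcal P$ of the unit interval into dyadic intervals of length at least $2^{-j_n}$, it contains the function $h_{\mathcal P}$ equal to $|Q|$ on each $Q\in\mathcal P$. Then $D(h_{\mathcal P})=\#\mathcal P$, and the weight is $3\#\mathcal P$.
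- It contains the constant bandwidths of any prescribed finite grid $H_n$. The $j$-th largest has weight $2+\lceil2\ln j\rceil$.

There are at most $4^{k-1}$ dyadic partitions with $k$ cells. Hence $\sum_{\mathcal H}e^{-x_h}\le1$.

### 2.3. Selection of the bandwidth function

Assume $n\ge24$, and let $\mathcal H'=\{h\in\mathcal H:x_h\le m/4\}$. This set contains the function $h\equiv1$, given by the partition with one cell.

For $h,h'\in\mathcal H'$, put $p=x_h+x_{h'}$. Form $2p-1$ disjoint blocks of size $\lfloor m/(2p-1)\rfloor$ among the last $m$ observations. Let $M(h,h')$ be the median of the block averages of $W_i(\hat g_h-\hat g_{h'})(U_i)$. Define

$$
\Delta(h,h')=\|\hat g_h\|^2-\|\hat g_{h'}\|^2-2M(h,h'),\qquad V(h)=350\,\frac{Bx_h}{m},
$$

$$
A(h)=\max_{h'\in\mathcal H'}\Big\{\Delta(h,h')-\tfrac18\|\hat g_h-\hat g_{h'}\|^2-3V(h')\Big\}.
$$

The selected bandwidth function and the estimator are

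$$
\hat h\in\arg\min_{h\in\mathcal H'}\{A(h)+V(h)\},\qquad \hat s=\hat g_{\hat h}\circ\phi .\tag{3}
$$

## 3. Theoretical results

### 3.1. Assumptions

**Assumption (M).** Property (2) holds with a known constant $B<\infty$.

In the examples, $B$ is finite when $s$ is bounded and the noise has two moments (E1) or four moments (E2). Any upper bound on the value in the table may be used.

**Assumption (K).** The kernel vanishes outside $[-1,1]$.

No smoothness, symmetry or sign condition is imposed on $K$. Under (K), there is a smallest integer $\ell\ge1$ with $\int z^\ell K(z)dz\ne0$. Otherwise the Fourier transform of $K$, which is entire, would be identically one. We call $\ell$ the order of $K$.

### 3.2. Risk bounds

**Theorem 1.** *Let $n\ge24$, assume (M), and let $\hat s$ be defined by (3).*

*(i) Under (K),*

$$
\mathbb E\|\hat s-s\|_{\phi'}^2\le C\inf_{a\ge2}\ \inf_h\left\{a\,\|b_h\|^2+\frac{1+\min(\mathrm{Ent}(h),\ln n)}{\ln a}\cdot\frac{B\,D(h)}{n}\right\}+C\,\frac{B\ln n}{n},\tag{4}
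$$

*where the inner infimum is over all bandwidth functions.*

*(ii) With or without (K), if $h$ is the $j$-th largest element of $H_n$,*

$$
\mathbb E\|\hat s-s\|_{\phi'}^2\le3\|K_h\star g-g\|^2+6\,\frac{\sigma^2\|K\|_2^2}{nh}+C\,\frac{B\ln(ej)}{n}.\tag{5}
$$

*The constant $C$ depends only on $K$.*

We add some comments.

- **Comparison with (1).** Chagny assumes that $\sum_{H_n}e^{-\kappa/h}\le C_0(\kappa)$ for every $\kappa>0$. This gives $\ln j\le\kappa/h+\ln C_0(\kappa)$. So, if $\sigma^2>0$, (5) yields (1) with $c_1=3$ and $c_2=7$, without her additional moments of the noise. The same estimator also satisfies (4), which can be smaller by a power of $n$ (Section 4).

- **Comparison with local selection.** Take $a=2$. The cap $\ln n$ gives the integrated form of the pointwise oracle inequalities. By Jensen's inequality, $D(h)(1+\mathrm{Ent}(h))\le\frac r{r-1}\|1/h\|_{L^r(0,1)}$ for every $r>1$. Thus (4) also gives a variance term without logarithm, of the type considered by Lepski (2015), with no restriction on $h$. Larger values of $a$ give a further gain, and the estimator does not depend on $a$.

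- **Unknown $B$.** Replace $B$ in $V(h)$ by $\omega(x_h)$, where $\omega$ is positive, nondecreasing and tends to infinity, as slowly as desired. By Proposition 3, (4) then holds with $B+\omega(n)$ in place of $B$, plus a term $C'/n$ with $C'$ depending on $K$, $B$ and $\omega$. If $\omega(x)\le x$ and $j=O(1/h)$, as for the grids $\{1/j\}$ and $\{2^{-j}\}$, the same proposition still gives (1).

- **Limitations.** As in (1), the warping is known. Inequality (4) does not cover the Gaussian kernel. Rule (3) compares exponentially many candidates, and we make no claim about fast computation.

Inequality (4) gives rates under a local smoothness condition whose constant may be unbounded.

**Corollary 1.** *Assume (M) and (K), and let $\beta>0$. Suppose that*

$$G(u)=\sup_{t\in\mathbb D}t^{-\beta}|K_t\star g(u)-g(u)|$$

*satisfies $\int_0^1G^p\le L$ for some $p>2/(2\beta+1)$. Then, for $n\ge24$,*

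$$\mathbb E\|\hat s-s\|_{\phi'}^2\le C'n^{-2\beta/(2\beta+1)},$$

*where $C'$ depends only on $K,B,\beta,p$ and $L$.*

### 3.3. Optimality

The next result shows that the factor in front of the variance in (4) has the right order, both in $a$ and in the entropy.

**Theorem 2.** *Consider E1 with standard Gaussian noise, and let $K$ be bounded and satisfy (K). There are $c,C>0$, depending only on $K$, with the following property. Let $a\ge2$, and let $k\ge1$ and $N\ge Ca$ be integers such that $kN\ln N\le n$. For every estimator $\tilde s$, there are a function $s$ with $|s|\le1$ and a bandwidth function $h$ such that*

$$4k\le D(h)\le Ck\ln a,\qquad \mathrm{Ent}(h)\le2\ln N,$$

*and*

$$
\mathbb E\|\tilde s-s\|_{\phi'}^2\ \ge\ \frac{k\ln N}{32\,n}\ \ge\ a\,\|b_h\|^2+c\,\frac{\ln N}{\ln a}\cdot\frac{D(h)}n .\tag{6}
$$

Define the risk of the ideal local bandwidth by

$$O_n(s)=\inf_h\big\{\|b_h\|^2+D(h)/n\big\}.$$

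**Corollary 2.** *In the setting of Theorem 2, let $0<\gamma<1$ and $\ln n/n\le r_n\le n^{-\gamma}$. For $n$ large enough,*

$$
c'\,\frac{\ln n}{\ln\ln n}\ \le\ \inf_{\tilde s}\ \sup_{|s|\le1}\ \frac{\mathbb E\|\tilde s-s\|_{\phi'}^2}{O_n(s)+r_n}\ \le\ C'\,\frac{\ln n}{\ln\ln n},
$$

*where $c',C'>0$ depend only on $K$ and $\gamma$. The upper bound is attained by $\hat s$ with $B=2$.*

Thus (1) cannot hold for all bandwidth functions with bounded constants, even with a remainder $n^{-\gamma}$. On the other hand, the ratio $\ln n$ that follows from pointwise oracle inequalities is not optimal in integrated risk.

## 4. Illustration

We assume (M) and (K). The rates below are familiar for other estimators. They show what (4) adds to (1).

**Current status data.** In E3, $g$ is monotone on $(0,1)$, so its extension has total variation at most $2$. For almost every $u$,

$$|K_t\star g(u)-g(u)|\le\|K\|_1\,|dg|([u-t,u+t]).$$

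For $\beta=1$, the function $G$ is therefore bounded by a multiple of the Hardy–Littlewood maximal function of $|dg|$. The weak type $(1,1)$ inequality bounds $\int_0^1G^{5/6}$. Corollary 1 gives the rate $n^{-2/3}$, uniformly over all distribution functions $F_Z$.

**Piecewise smooth targets.** Let $g$ be Hölder of order $\beta\le\ell$ between the points of a finite set $\Sigma$ containing $0$ and $1$. Use Taylor's formula when $t<\mathrm{dist}(u,\Sigma)$, and boundedness otherwise. This gives $G(u)\le C'\,\mathrm{dist}(u,\Sigma)^{-\beta}$. Since $1/\beta>2/(2\beta+1)$, Corollary 1 gives the rate $n^{-2\beta/(2\beta+1)}$, with no boundary condition.

**A step function.** Let $g=\mathbf 1_{(0,1/2)}$. By rescaling around $1/2$, a constant bandwidth $h\le1/4$ has squared bias at least $ch$. It therefore gives at best $n^{-1/2}$ in (1).

Now take $h(u)=\max(\mathrm{dist}(u,\{0,1/2,1\}),n^{-2})$. Then $\|b_h\|^2\le Cn^{-2}$ and $D(h)\le C\ln n$. Inequality (4) gives the rate $(\ln n)^2/n$ with $a=2$, and $\ln n/n$ with $a=n$.

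## 5. Proofs

### 5.1. Proof of (2)

In E1–E3, $U$ is uniform and $\mathbb E[W|U]=g(U)$. The conditional second moment of $W$ equals $g^2+\mathbb E\varepsilon^2$, $g^2\,\mathbb E\varepsilon^4$ and $g$, respectively. This proves (2).

In E4, we have $1-F_X=(1-F_Z)(1-F_{Z'})$. Hence

$$
\mathbb E[Wf(U)]=\frac1\tau\int_0^\infty f(\phi(z))f_Z(z)(1-F_{Z'}(z))\,dz=\int_0^\infty (f\circ\phi)\,s\,\phi'=\int_0^1fg .
$$

Since $W^2=W/\tau$, we also get $\mathbb E[W^2f^2(U)]=\tau^{-1}\int gf^2\le B\|f\|^2$. ∎

### 5.2. Proof of Theorem 1

We use two propositions, proved in Sections 5.3 and 5.4. The first is stated so as to cover unknown $B$ as well.

**Proposition 3.** *Assume (2) and $n\ge24$. Use $V(h)=350\,\omega(x_h)x_h/m$ in (3), where $\omega$ is positive and nondecreasing. Let $x_0\ge0$ be such that $\omega(x)\ge B$ for $x>x_0$. Then, for every $h\in\mathcal H$,*

$$
\mathbb E\|\hat s-s\|_{\phi'}^2\le3\|g_h-g\|^2+\frac{6v(h)}n+\frac Cn\Big[\big(B+\omega(x_h\wedge n)\big)x_h+Bx_0\Big].
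$$

Under (K), let $\Pi$ be the space of polynomials of degree less than $\ell$. Then $K_t\star P=P$ for all $P\in\Pi$. Put

$$\Theta(I)=\inf_{P\in\Pi}\|g-P\|_I .$$

We call a closed interval *admissible* if its length belongs to $\mathbb D$. Its position is arbitrary. Given a bandwidth function $h$, we write $\rho=1/h$ and $\mu(I)=\int_I\rho$.

**Proposition 4.** *Under (K), there is $C_1>0$, depending only on $K$, such that for every $g\in L^2(\mathbb R)$, every bandwidth function $h$, and every admissible $I$ with $3I\subset(0,1)$,*

$$
\Theta(I)\le C_1\,e^{C_1\mu(3I)}\,\|b_h\|_{3I}.
$$

Part (ii) of the theorem is Proposition 3 with $\omega\equiv B$ and $x_0=0$.

For part (i), fix $h$ and $a\ge2$. Put $q=\ln a/(2C_1)$ and $D=D(h)$. A dyadic interval $Q$ is called *light* if $32Q\subset(0,1)$ and $\mu(32Q)\le q$. Otherwise it is *heavy*. Starting from the unit interval, which is heavy, bisect every heavy interval of length greater than $2^{-j_n}$. Let $\mathcal P$ be the resulting partition.

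**Number of cells.** The number of cells is one plus the number of bisected intervals.

At each level $j$, at most $32$ intervals fail the condition $32Q\subset(0,1)$. Let $n_j$ be the number of the other heavy intervals of length $2^{-j}$. A point belongs to at most $33$ of the intervals $32Q$ of this level. Also, the set $\{\rho\le2^jq/64\}$ contributes at most $q/2$ to $\mu(32Q)$. Therefore

$$
n_j\le\min\Big\{2^j,\ \frac{33D}q,\ \frac{66}q\int_0^1\rho\,\mathbf 1_{\{\rho>2^jq/64\}}\Big\}.
$$

The second bound gives $\sum_{j<j_n}n_j\le CD\ln n/q$.

Alternatively, use the first bound when $2^j\le D/q$, and the third otherwise. For a given $u$, at most $7+\log_2^+(\rho(u)/D)$ integers $j$ satisfy $D/q<2^j<64\rho(u)/q$. Moreover $\int p_h\ln^+p_h\le\mathrm{Ent}(h)+1/e$. This gives $\sum_jn_j\le CD(1+\mathrm{Ent}(h))/q$.

Combining the two estimates,

$$
\#\mathcal P\le C\ln n+C\,\frac{D}{\ln a}\big(1+\min(\mathrm{Ent}(h),\ln n)\big).\tag{7}
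$$

**Overlap of the light cells.** Let $Q,Q'\in\mathcal P$ be light, and suppose that $12Q$ meets $12Q'$ and that $|Q'|\le|Q|/4$. Let $Q''$ be the parent of $Q'$. Every point of $32Q''$ is within

$$6|Q|+6|Q'|+\tfrac12|Q'|+32|Q'|<16|Q|$$

of the centre of $Q$. So $32Q''\subset32Q$, and $Q''$ is light. This is impossible, because $Q''$ was bisected.

The light cells $Q$ for which $12Q$ contains a given point thus have at most two different lengths. There are at most $26$ of them.

**Bias.** Let $Q\in\mathcal P$ be light. Subtract from $g$ its best polynomial approximation on $3Q$. Young's inequality and Proposition 4, applied to $4Q$, give

$$
\|g_{h_{\mathcal P}}-g\|_Q^2\le(1+\|K\|_1)^2\,\Theta(4Q)^2\le Ce^{2C_1q}\|b_h\|_{12Q}^2=Ca\,\|b_h\|_{12Q}^2 .
$$

A heavy cell of $\mathcal P$ has length $2^{-j_n}\le1/n$. Its contribution is at most $(1+\|K\|_1)^2B/n$. Summing over the cells,

$$
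\|g_{h_{\mathcal P}}-g\|^2\le Ca\,\|b_h\|^2+C\,\frac{B\,\#\mathcal P}n .\tag{8}
$$

Finally, apply Proposition 3 to $h_{\mathcal P}$. Its weight is $3\#\mathcal P$, and $v(h_{\mathcal P})\le B\|K\|_2^2\,\#\mathcal P$. With (7) and (8), this proves (4). ∎

### 5.3. Proof of Proposition 3

We work conditionally on the first $n-m$ observations. For $h,h'\in\mathcal H'$, put $L(h)=\|\hat g_h-g\|^2$ and $d(h,h')=\|\hat g_h-\hat g_{h'}\|$. Set

$$
\xi(h,h')=\frac{M(h,h')-\int g\,(\hat g_h-\hat g_{h'})}{d(h,h')},
$$

with $\xi=0$ when $d=0$. Then $\Delta(h,h')-L(h)+L(h')=-2d\xi$, and $2d|\xi|\le d^2/8+8\xi^2$. Let

$$
R=\max_{h,h'\in\mathcal H'}\big(8\xi(h,h')^2-V(h)-V(h')\big)_+ .
$$

For all pairs, we obtain

$$
|\Delta(h,h')-L(h)+L(h')|\le\tfrac18d(h,h')^2+V(h)+V(h')+R.\tag{9}
$$

**A deterministic inequality.** Let $h_*$ minimize $L+2V$ on $\mathcal H'$. By (9),

$$
A(h_*)+V(h_*)\le\max_{h'}\big\{L(h_*)+2V(h_*)-L(h')-2V(h')\big\}+R=R .
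$$

Again by (9), for every $h\in\mathcal H'$,

$$
A(\hat h)+V(\hat h)\ge L(\hat h)-L(h)-\tfrac14d(\hat h,h)^2-4V(h)-R .
$$

The definition of $\hat h$ and the bound $d(\hat h,h)^2\le2L(\hat h)+2L(h)$ now give

$$
L(\hat h)\le3L(h)+8V(h)+4R .\tag{10}
$$

**Expectation of $R$.** Fix a pair, and let $p=x_h+x_{h'}$. Each block has at least $m/(4p)$ elements. By (2), a block average divided by $d(h,h')$ has variance at most $4pB/m$.

If $\xi^2>t$, at least $p$ of the $2p-1$ independent normalized averages deviate from their mean by more than $\sqrt t$. Chebyshev's inequality gives

$$
\mathbb P(\xi^2>t)\le\binom{2p-1}{p}\Big(\frac{4pB}{mt}\Big)^p\le\Big(\frac{16pB}{mt}\Big)^p .
$$

Integrating from $t_0=16e\,pB/m$,

$$\mathbb E(\xi^2-t_0)_+\le \frac{t_0e^{-p}}{p-1}\le\frac{32eB}{m}\,e^{-p}.$$

Since $128e<350$, we have $8t_0\le V(h)+V(h')+700Bx_0/m$. Summing over the pairs and using $\sum e^{-x_h}\le1$,

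$$\mathbb ER\le700B(1+x_0)/m .$$

**Conclusion.** Take expectations in (10), and use $\mathbb EL(h)\le\|g_h-g\|^2+2v(h)/n$. This proves the proposition for $h\in\mathcal H'$.

If $x_h>m/4$, apply this result to the partition with one cell. It bounds the risk by $CB+C(\omega(3)+Bx_0)/n$. This is at most a constant times the last term in the proposition, since $x_h/n\ge1/12$ and $x_h\wedge n\ge3$. ∎

### 5.4. Proof of Proposition 4

We use the equivalence of norms on $\Pi$ in the following form. If $J\subset I$ are intervals with $|J|\ge\lambda|I|$, then

$$
\|P\|_I\le C(\ell,\lambda)\|P\|_J\qquad\text{for all }P\in\Pi.\tag{11}
$$

**Lemma 5.** *For each integer $r\ge1$ there is $\Gamma_r$, depending only on $r$ and $\ell$, such that every interval $I$ contains an interval $I'$ of length $2^{-r}|I|$ with $\Theta(I)\le\Gamma_r\Theta(I')$.*

*Proof.* Cover $I$ by $2^{r+1}-1$ intervals $I_i$ of this length, consecutive ones overlapping by half. Let $P_i$ be the best approximation of $g$ on $I_i$, and let $\theta=\max_i\Theta(I_i)$. On the overlap, $P_i-P_{i+1}$ has norm at most $2\theta$. By (11), its norm on $I$ is at most a constant times $\theta$. Summing these differences bounds $\|g-P_1\|_I$ by a constant times $\theta$. ∎

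The next lemma is a local saturation property, proved by a standard compactness argument.

**Lemma 6.** *For every $\eta>0$ there is an integer $k\ge1$, depending only on $K$ and $\eta$, such that for every admissible $I$ and every $g\in L^2(3I)$,*

$$
\Theta(I)\le k\max_{0\le i\le k}\big\|g-K_{2^{-i}|I|}\star g\big\|_I+\eta\,\Theta(3I).
$$

*Proof.* By translation and dilation, take $I=[0,1]$. Suppose that for every $k$ the inequality fails for some function $g_k$, and write $\Theta_k$ for the corresponding distances.

All terms are unchanged when an element of $\Pi$ is subtracted. We may therefore assume that $\|g_k\|_{3I}=\Theta_k(3I)=1$. Then $\Theta_k(I)>\eta$, and

$$\|g_k-K_{2^{-i}}\star g_k\|_I\le1/k\qquad\text{for }i\le k.$$

Along a subsequence, $g_k$ converges weakly in $L^2(3I)$ to some $f$. For each $t\in\mathbb D$, $K_t\star g_k$ converges to $K_t\star f$ pointwise and boundedly on $I$, hence in $L^2(I)$. It follows that $g_k\to f$ strongly in $L^2(I)$, and that $f=K_t\star f$ on $I$ for all $t\in\mathbb D$.

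Let $\psi$ be smooth, with compact support in $(0,1)$. As $t\to0$ in $\mathbb D$, Taylor's formula gives

$$
0=t^{-\ell}\int f(v)\Big[\int K(z)\psi(v+tz)\,dz-\psi(v)\Big]dv\ \longrightarrow\ \frac{\int z^\ell K(z)dz}{\ell!}\int f\psi^{(\ell)} .
$$

Thus $f^{(\ell)}=0$ on $(0,1)$ in the sense of distributions, and $f$ agrees there with an element of $\Pi$. Hence $\Theta_k(I)\to0$, a contradiction. ∎

We now allow a variable bandwidth, provided that almost all the mass of $\mu$ lies in one short interval.

**Lemma 7.** *For every $\eta>0$ there are $\delta\in(0,1)$ and $\Gamma$, depending only on $K$ and $\eta$, with the following property. Let $I\subset(0,1)$ be admissible. Let $S\subset J\subset I$ be intervals such that*

$$2|S|\le|J|\le\delta|I|,\qquad\mu(I\setminus S)\le\delta .$$

*The case $S=J=\emptyset$ is allowed, with $\Theta(\emptyset)=0$. Then*

$$
\Theta(I)\le\Gamma\big(\|b_h\|_I+\Theta(J)\big)+\eta\,\Theta(3I).
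$$

*Proof.* Let $k$ be given by Lemma 6 for $\eta/2$. Subtract a polynomial so that $\|g\|_{3I}=\theta:=\Theta(3I)$. This does not change $K_t\star g-g$ on $I$ for $t\le|I|$, and only such bandwidths are used below. By the Cauchy–Schwarz inequality,

$$
|K_t\star g(u)|\le\|K\|_2\,\theta/\sqrt t\qquad(u\in I,\ t\le|I|).\tag{12}
$$

Fix $t=2^{-i}|I|$ with $0\le i\le k$, and let $u\in I$. If $h(u)\ge t$, then $|g-K_t\star g|(u)\le b_h(u)$. Otherwise choose $t'\in\mathbb D$ with $h(u)/2<t'\le h(u)$. By (12),

$$
|g-K_t\star g|(u)\le b_h(u)+|K_{t'}\star g(u)|+|K_t\star g(u)|\le b_h(u)+3\|K\|_2\,\theta\sqrt{\rho(u)} .
$$

Integrating over $I\setminus S$,

$$
\|g-K_t\star g\|_{I\setminus S}\le R_1:=\|b_h\|_I+3\|K\|_2\,\theta\sqrt\delta .
$$

Inequality (12) also gives

$$\|K_t\star g\|_J\le R_2:=\|K\|_2\,\theta\sqrt{2^k\delta}.$$

In particular, $\|g\|_{J\setminus S}\le R_1+R_2$.

If $J$ is not empty, $J\setminus S$ contains an interval of length $|J|/4$. Let $P$ be the best approximation of $g$ on $J$. By (11),

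$$
\|g\|_J\le\Theta(J)+C\|P\|_{J\setminus S}\le C\big(\Theta(J)+R_1+R_2\big).
$$

In all cases, therefore,

$$\|g-K_t\star g\|_I\le R_1+R_2+\|g\|_J\le C\big(\Theta(J)+R_1+R_2\big).$$

Insert this in Lemma 6. The coefficient of $\theta$ is at most $\eta/2+Ck\sqrt{2^k\delta}$, which is at most $\eta$ when $\delta$ is small enough. ∎

**Proof of the proposition.** We argue by induction on the mass of $\mu$. Fix an admissible $I_0$ with $3I_0\subset(0,1)$, and put $b=\|b_h\|_{3I_0}$. Define

$$
\Phi(q)=\sup\big\{\Theta(I):\ I\text{ admissible},\ 3I\subset3I_0,\ \mu(3I)\le q\big\},
$$

with $\sup\emptyset=0$. Then $\Phi(q)\le\|g\|_{3I_0}<\infty$, and $\Phi(q)=0$ for $q<0$. Take $\delta$ and $\Gamma$ from Lemma 7 with $\eta=1/(2\Gamma_3)$.

Let $I$ be one of the intervals in the definition of $\Phi(q)$. By Lemma 5, there is $I'\subset I$ with $|I'|=|I|/8$ and $\Theta(I)\le\Gamma_3\Theta(I')$. Since $12I'\subset3I$, we have $\Theta(3I')\le\Theta(4I')\le\Phi(q)$. We claim that

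$$
\Theta(I')\le C\big(b+\Phi(q-\delta/2)\big)+\eta\,\Phi(q).\tag{13}
$$

If $\mu(I')\le\delta$, this is Lemma 7 with $S=J=\emptyset$.

Otherwise, remove from each end of $I'$ a piece of $\mu$-mass $\delta/2$. Let $S$ be the remaining closed interval. It has positive length, and $\mu(I'\setminus S)=\delta$.

If $L\subset I'$ is admissible and $3|L|\le|S|$, then $3L$ misses one of the two removed pieces. Since $3L\subset3I$, we get $\mu(3L)\le q-\delta/2$, and so $\Theta(L)\le\Phi(q-\delta/2)$. Applying Lemma 5 with $2^r\ge12/\delta$, we deduce that

$$
\Theta(L)\le C\,\Phi(q-\delta/2)\quad\text{for all admissible }L\subset I'\text{ with }|L|\le4|S|/\delta .\tag{14}
$$

There are now two cases.

- If $|S|\ge\delta|I'|/4$, then (14) applies to $L=I'$ and gives (13).
- If $|S|<\delta|I'|/4$, choose an admissible $J$ with $S\subset J\subset I'$ and $2|S|\le|J|<4|S|$. Lemma 7 applies to $I'$, and (14) bounds $\Theta(J)$. This gives (13).

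Multiply (13) by $\Gamma_3$ and take the supremum over $I$. We get

$$\Phi(q)\le C\big(b+\Phi(q-\delta/2)\big)+\tfrac12\Phi(q).$$

Since $\Phi(q)$ is finite, the last term can be absorbed. After $\lfloor2q/\delta\rfloor+1$ iterations the argument of $\Phi$ is negative. Hence $\Phi(q)\le C_1e^{C_1q}b$ for $q\ge0$. It remains to take $q=\mu(3I_0)$. ∎

### 5.5. Proof of Corollary 1

Put $\nu=2/(2\beta+1)$ and $\bar G=1+G$. Take $h=n^{-1/(2\beta+1)}\bar G^{-\nu}$, and $h=1$ on the null set where $G$ is infinite. Since $b_h\le h^\beta G$ and $2-2\beta\nu=\nu$,

$$
\|b_h\|^2\le n^{-2\beta/(2\beta+1)}\int_0^1\bar G^\nu .
$$

Moreover $p_h\le\bar G^\nu$, so that

$$
D(h)(1+\mathrm{Ent}(h))\le n^{1/(2\beta+1)}\int_0^1\bar G^\nu(1+\nu\ln\bar G).
$$

Both integrals are bounded in terms of $\beta$, $p$ and $L$, because $p>\nu$. Apply (4) with $a=2$. ∎

### 5.6. Proof of Theorem 2

Divide $(0,1)$ into $k$ cells of length $1/k$. Divide the central half of the $i$-th cell into $N$ intervals $S_{i,1},\dots,S_{i,N}$ of length $w=1/(2kN)$. For $\vartheta\in\{1,\dots,N\}^k$, let

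$$
g_\vartheta=\alpha\sum_{i=1}^k\mathbf 1_{S_{i,\vartheta_i}},\qquad\alpha^2=\frac{\ln N}{4nw},\qquad s_\vartheta=g_\vartheta\circ\phi .
$$

The condition $kN\ln N\le n$ gives $\alpha^2\le1/2$. We may assume $N\ge4$.

**Risk of an arbitrary estimator.** Put the uniform prior on $\vartheta$. Fix $i$ and all the other coordinates. The $N$ remaining functions are at squared distance $2\alpha^2w$ from each other. The Kullback–Leibler divergence between any two of the sample laws is $n\alpha^2w=(\ln N)/4$.

By Fano's inequality, every test of $\vartheta_i$ has average error probability at least

$$1-\frac{(\ln N)/4+\ln2}{\ln N}\ge\frac14 .$$

Apply this to the test that picks the function closest to $\tilde s\circ\phi^{-1}$ in $L^2$ of the $i$-th cell. When this test errs, the loss on that cell is at least $\alpha^2w/2=\ln N/(8n)$. Summing over $i$, the average risk is at least $k\ln N/(32n)$. Fix a $\vartheta$ whose risk is at least this large, and put $g=g_\vartheta$.

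**A bandwidth function.** Let $2\le\Lambda\le N/2$, so that $\Lambda w\le1/(4k)$. For $u$ in the $i$-th cell, let $r(u)$ be the distance from $u$ to the two endpoints of $S_{i,\vartheta_i}$. Define

$$
h(u)=\begin{cases}w/\Lambda& \text{if } r(u)<w/\Lambda,\\ r(u)&\text{if } w/\Lambda\le r(u)\le\Lambda w,\\ 1/(4k)&\text{if } r(u)>\Lambda w.\end{cases}
$$

Since $h\le1/(4k)$, no window overlaps the step of another cell. We bound the bias in each of the three regions.

- The first region has measure at most $4w/\Lambda$ per cell, and $b_h\le(1+\|K\|_1)\alpha$ there.
- In the second region $g$ is constant on the window, so $b_h=0$.
- In the third region $g(u)=0$. Also, $K_t\star g(u)$ vanishes for $t\le r(u)$, and is at most $\|K\|_\infty\alpha w/t$ in absolute value for $r(u)<t\le1/(4k)$. Hence $b_h(u)\le\|K\|_\infty\alpha w/r(u)$.

Integrating,

$$
\|b_h\|^2\le C\,\frac{k\alpha^2w}{\Lambda}\le C_2\,\frac{k\ln N}{n\Lambda}.
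$$

The three regions contribute at most $4$, $8\ln\Lambda$ and $4$ per cell to $D(h)$. Therefore

$$4k\le D(h)\le8k(1+\ln\Lambda).$$

Finally, $1/h\le2kN\Lambda$ gives $\mathrm{Ent}(h)\le\ln(N\Lambda/2)\le2\ln N$.

Choose $\Lambda=\max(1,64C_2)\,a$. This is allowed when $N\ge Ca$ with $C$ large enough. Then $a\|b_h\|^2\le k\ln N/(64n)$ and $D(h)\le Ck\ln a$, which proves (6). ∎

### 5.7. Proof of Corollary 2

For the upper bound, apply (4) with $B=2$ and $a=\sqrt{\ln n}$. For $n$ large enough,

$$
\mathbb E\|\hat s-s\|_{\phi'}^2\le C\,\frac{\ln n}{\ln\ln n}\,O_n(s)+C\,\frac{\ln n}n .
$$

For the lower bound, apply Theorem 2 with $a=\ln n$, $k=\lceil n^{1-\gamma/2}\rceil$ and $N=\lceil n^{\gamma/4}\rceil$. Its conditions hold for large $n$. By (6), the resulting $s$ and $h$ satisfy $\|b_h\|^2\le k/n$. Moreover $D(h)\le Ck\ln\ln n$ and $r_n\le k/n$. Hence

$$O_n(s)+r_n\le C\,\frac{k\ln\ln n}{n},$$

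whereas the risk is at least $\gamma k\ln n/(128n)$. ∎
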